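\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\defin}[1]{\textbf{\emph{#1}}}

\title{Tensor features of order four distinguish all periodic crystals,\\ and vector features do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant message-passing networks are a standard tool for learning properties of materials. Their cost grows quickly with their \emph{order}, the largest order of the tensors stored at the atoms. On finite point clouds in three dimensions, scalars and vectors are known to be enough to distinguish all inputs up to rigid motion. We ask which order is needed for periodic crystals, and whether any fixed order is enough. Our main result is that networks of order four distinguish every two non-congruent crystals, whatever their symmetry and the number of atoms in their unit cells. Order two already suffices unless every coordination shell of every atom is a spherical $2$-design. Order one does not suffice. In particular, two non-isometric crystals with twelve atoms per cell receive the same output from every network of the EGNN or PaiNN kind, at any depth, width and cutoff. The least sufficient order is therefore exactly two for crystals with an anisotropic shell, and it is two, three or four for the class of all crystals.
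\end{abstract}

\section{Introduction}

{\bf Crystals in machine learning.}
Learned interatomic potentials and property predictors are commonly applied to periodic structures. Most of them do not use the unit cell as a feature, because a crystal has infinitely many unit cells and the prediction must not depend on the choice. They pass messages between the atoms of the infinite structure and then average over the atoms \cite{cgcnn,painn,nequip}.

A family of such models is \emph{complete} if any two crystals that are not related by a rigid motion receive different outputs from some member of the family. Completeness is necessary for universal approximation. If it fails on a pair of structures, no training procedure can fit a target that takes different values on them.

\medskip
{\bf The order of an equivariant network.}
An equivariant network stores at each atom a list of tensors that rotate with the input. The largest order $L$ of these tensors is a basic design choice. Distance-based models such as CGCNN \cite{cgcnn} have $L=0$. EGNN \cite{egnn} and PaiNN \cite{painn} have $L=1$. In tensor field networks \cite{tfn} and NequIP \cite{nequip}, $L$ is a parameter, which is kept small because tensor products are expensive.

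Pozdnyakov and Ceriotti \cite{pc} showed that order zero is incomplete, for finite and for periodic structures. Dym and Maron \cite{dm} proved universality on finite point clouds when the order is unbounded, which raised the question of whether a low order can suffice. For finite clouds the answer is now known: Dym, Amir, Dang and Morris \cite{dadm} proved that scalar and vector channels give a complete model.

This does not settle the periodic case. In a finite cloud, all points but at most one have a preferred direction, namely the direction to the centroid. A crystal has no centroid, and all its atoms can be symmetric at the same time. In rock salt, for example, every equivariant feature of order at most three is rotation invariant at every atom. To our knowledge, it was open both whether vectors suffice for crystals and whether any fixed order does.

\medskip
{\bf Our contribution.}
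We answer both questions.
\begin{itemize}
\item Networks of order four are complete on all periodic crystals in $\R^3$. We make no genericity assumption and put no bound on the number of atoms per cell. Universal approximation follows.
\item Networks of order two identify every crystal in which some coordination shell has a non-zero dipole or quadrupole moment.
\item Order one is incomplete, even on this smaller class. Reflection-equivariant vector networks, such as EGNN and PaiNN, confuse two non-isometric crystals with twelve atoms per cell. Networks of order one with cross products still confuse a chiral crystal with its mirror image.
\end{itemize}

We do not determine whether the least sufficient order for \emph{all} crystals is two, three or four. Our positive results concern the information that can be stored at atoms and summed over neighbors. They allow arbitrary continuous equivariant message functions, and the depth and cutoff may depend on the crystals. The negative results hold with the same freedom.

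\medskip
{\bf Further related results.}
Joshi et al.\ \cite{joshi} study the role of tensor order through a geometric Weisfeiler--Leman test, and Sverdlov and Dym \cite{sd} prove completeness on generic finite geometric graphs. The fact that symmetry forces equivariant features to vanish is discussed in \cite{smidt,cen}. Much of our work goes into a converse: when no atom acquires a frame, the crystal must have true symmetries, enough of them to reconstruct it.

Other representations of periodic structures are complete or generically complete. They use distance distributions \cite{wk}, congruence classes of large neighborhoods \cite{ak}, a selected lattice basis \cite{comformer}, or features attached to triples of atoms \cite{nigam}. They do not address the order of the features at single atoms.

We use several classical ideas. The analysis of closest pairs in Section~\ref{sec:two} follows Leech's treatment of balanced configurations \cite{leech} (see also \cite{ceks}) and the usual proof of the crystallographic restriction. Section~\ref{sec:four} uses the polynomial method of Delsarte, Goethals and Seidel \cite{dgs}. The first pair of crystals in Section~\ref{sec:neg} is the homometric pair found in bixbyite by Pauling and Shappell \cite{ps}. We show that vector networks cannot separate it, by a parity argument in the spirit of Cai, F\"urer and Immerman \cite{cfi}.

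\section{Formal Statement of the Main Result}

A \defin{crystal} is a non-empty set $X\subset\R^3$ of \emph{atoms}, each labeled by one of finitely many \emph{species}, that is invariant under a lattice $\Lambda$ of rank three and is finite modulo $\Lambda$. Two crystals are \defin{congruent} if a rotation followed by a translation maps one onto the other and preserves species. They are \emph{isometric} if the same holds with reflections allowed.

\medskip
{\bf Networks.}
A \emph{feature space of order $L$} is a finite direct sum of spaces $(\R^3)^{\otimes k}$ with $0\le k\le L$, with the usual action of $\SO(3)$. The irreducible representations available in such spaces are those of degree $\ell\le L$, so one could equally use spherical tensors.

A \defin{network of order $L$} starts from the one-hot encoding $h^{(0)}(x)$ of the species of $x$ and applies finitely many layers
\[
h^{(i+1)}(x)=\sum_{y\in X}\Phi_i\big(h^{(i)}(x),\,h^{(i)}(y),\,y-x\big).
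\]
Each $\Phi_i$ is continuous and $\SO(3)$-equivariant, takes values in a feature space of order $L$, and vanishes when $|y-x|$ exceeds some cutoff. The term $y=x$ allows updates at a single atom. The final features $h(x)$ are $\Lambda$-periodic. The \emph{output} is the average of $\psi(h(x))$ over $x\in X/\Lambda$, where $\psi$ is a continuous invariant function. It does not depend on the choice of $\Lambda$, and congruent crystals have the same output.

\begin{Theorem}[Main Theorem]\label{main}
For any two non-congruent crystals, some network of order four has different outputs on them.
\end{Theorem}

{\bf Shells.}
A \emph{shell} of an atom $x$ is a non-empty set consisting of all atoms of one species at one positive distance from $x$. A finite subset of a sphere is an \emph{$L$-design} if every polynomial of degree at most $L$ has the same average over the subset as over the sphere. A crystal is \defin{$L$-isotropic} if all shells of all its atoms are $L$-designs. Thus a crystal is $2$-isotropic exactly when the dipole and quadrupole moments of all its shells vanish.

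Theorem~\ref{main} follows at once from the next two results.

\begin{Theorem}\label{aniso}
Let $L\in\{2,3,4\}$ and let $X$ be a crystal that is not $L$-isotropic. If every network of order $L$ has the same output on $X$ and on a crystal $Y$, then $X$ and $Y$ are congruent.
\end{Theorem}

\begin{Theorem}\label{nofour}
No crystal is $4$-isotropic.
\end{Theorem}

As usual, completeness gives universality. Describe a crystal by a lattice basis and a list of labeled points that are distinct modulo the lattice.

\begin{Corollary}
Let $f$ be a continuous function on a compact set of such descriptions, taking equal values on congruent crystals. Then $f$ is a uniform limit of polynomials in the outputs of networks of order four.
\end{Corollary}
\begin{proof}
The outputs depend continuously on the description. By Theorem~\ref{main}, $f$ takes equal values at any two descriptions on which all outputs agree. Apply the Stone--Weierstrass theorem to the corresponding quotient space.
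\end{proof}

{\bf Organization of the paper.}
Section~\ref{sec:read} describes what an atom can learn about its surroundings. We prove Theorem~\ref{aniso} in Section~\ref{sec:two} and Theorem~\ref{nofour} in Section~\ref{sec:four}. Section~\ref{sec:neg} contains the counterexamples for order one.

\section{What an atom can read}\label{sec:read}

In this section and the next, $L\in\{2,3,4\}$, and $X,Y$ are crystals on which all networks of order $L$ have equal outputs. Unless stated otherwise, an atom may belong to either crystal.

For atoms $x,x'$, let $G(x,x')$ be the set of rotations $g$ such that $h(x')=g\,h(x)$ for the final features $h$ of \emph{every} network of order $L$. Each network imposes polynomial equations on $g$, and there are finitely many atoms modulo periods. By Hilbert's basis theorem, finitely many networks already define all the sets $G(x,x')$. We run them in parallel and keep the species as an extra channel. Their depths can be equalized, because a layer with a very small cutoff can copy features. This gives one network, whose features we denote by $h$ from now on, such that
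\[
G(x,x')=\{g\in\SO(3): h(x')=g\,h(x)\}\qquad\text{for all atoms }x,x'.
\]

The \defin{type} of $x$ is the $\SO(3)$-orbit of $h(x)$. It determines the species. The same types occur in $X$ and in $Y$, since $\psi$ can be chosen positive on one type and zero on the others. The \defin{view} of $x$ is the set of pairs
\[
V(x)=\{(h(y),\,y-x): y\text{ is an atom of the crystal containing }x\}.
\]

\begin{Lemma}[The Message Lemma]\label{message}
Let $\Phi$ be an equivariant message function with a finite cutoff and with values in a feature space of order $L$. It need not be continuous. Put $m(x)=\sum_{\xi\in V(x)}\Phi(h(x),\xi)$. Then $m(x')=g\,m(x)$ for every $g\in G(x,x')$.
\end{Lemma}
\begin{proof}
Let $R$ be the cutoff. Only finitely many triples $(h(x),h(y),y-x)$ with $|y-x|\le R+1$ occur in the two crystals. By equivariance, $\Phi$ is continuous on the union of their orbits, which is compact. Extend it continuously from this set, average the extension over $\SO(3)$, and multiply by a continuous radial function equal to $1$ up to $R$ and to $0$ beyond $R+1$. The result is a layer that computes $m$ from $h$ on both crystals. The claim now follows from the definition of $G$.
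\end{proof}

We may therefore restrict a sum to the neighbors satisfying any rotation-invariant condition. We may also divide by the volume of the cutoff ball and let its radius grow, which replaces counts by densities.

Put $K(x)=G(x,x)$. The Message Lemma shows that every sum $m(x)$ is fixed by $K(x)$. Since $K(x)$ is a closed subgroup of $\SO(3)$, there are three possibilities.
\begin{itemize}
\item $K(x)$ is finite.
\item $K(x)$ consists of the rotations about a line $a(x)$ through the origin, possibly together with the half-turns reversing that line. We call $x$ \defin{axial}, with \emph{direction} $a(x)$ and \emph{axis} $x+a(x)$. The direction is an equivariant function of $h(x)$, so messages can use it.
\item $K(x)=\SO(3)$. We call $x$ \defin{isotropic}.
\end{itemize}

\begin{Lemma}[The Reading Lemma]\label{reading}
Let $g\in G(x,x')$, let $K=K(x')$, and let $\xi\in gV(x)\cup V(x')$. Suppose that a finite subgroup $F\le K$ has the following properties:
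\begin{enumerate}
\item $F$ contains the stabilizer of $\xi$ in $K$;
\item every element of $gV(x)\cup V(x')$ that lies in $K\xi$ lies in $F\xi$;
\item every irreducible real representation of $F$ occurs in a feature space of order $L$.
\end{enumerate}
Then $\xi$ belongs to both $gV(x)$ and $V(x')$.
\end{Lemma}
\begin{proof}
By (3), there is an injective $F$-equivariant linear map $\iota$ from the permutation representation $\R^{F\xi}$ to a feature space of order $L$. Let $e_\xi$ be the basis vector indexed by $\xi$. Define
\[
\Phi\big(k\,h(x'),\,k\xi\big)=k\,\iota(e_\xi)\qquad(k\in\SO(3)),
\]
and let $\Phi=0$ elsewhere. This is well defined by (1). By (2), $m(x')$ is the image under $\iota$ of the indicator vector of $V(x')\cap F\xi$. Likewise, $g\,m(x)$ is the image of the indicator vector of $gV(x)\cap F\xi$. These images are equal by the Message Lemma, so the two sets are equal.
\end{proof}

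We need property (3) for the following rotation groups, where it can be read from the character tables. In the standard notation, degrees $\ell=0,1,2$ restrict to
\[
D_3:\ A_1,\ \ A_2+E,\ \ A_1+2E;\qquad\qquad D_4:\ A_1,\ \ A_2+E,\ \ A_1+B_1+B_2+E.
\]
So (3) holds for the dihedral groups $D_3$ and $D_4$ when $L\ge2$. For the rotation group $O$ of the cube, degrees $0,1,2,3$ restrict to $A_1$, $T_1$, $E+T_2$ and $A_2+T_1+T_2$. So (3) holds for $O$ when $L\ge3$. Property (3) passes to subgroups by Frobenius reciprocity.

\begin{Proposition}\label{finite}
If $K(x)$ is finite for some atom $x$, then $X$ and $Y$ are congruent.
\end{Proposition}
\begin{proof}
Under rotations about a line, a tensor of order at most $L$ has angular frequencies of absolute value at most $L$. If a rotation of order greater than $L$ fixes it, then all rotations about the same line fix it. Hence the elements of $K(x)$ have order at most $L$. By the classification of finite rotation groups, $K(x)$ is conjugate to a subgroup of $O$, and to a subgroup of $D_4$ if $L=2$.

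Choose $x'$ of the same type in the other crystal, and $g\in G(x,x')$. The Reading Lemma applies to every $\xi$ with $F=K(x')$. Thus $gV(x)=V(x')$, and $y\mapsto x'+g(y-x)$ is a congruence.
\end{proof}

An axial atom $x$ can read less. Regard its direction as vertical and write $y-x=(w,t)\in\C\times\R$. A finite set of points on a horizontal circle centered on the axis is \defin{balanced} if
\[
\sum w=\sum w^2=0 .
\]

\begin{Lemma}[The Ring Lemma]\label{ring}
Let $x$ be axial, let $C$ be the group of rotations about $a(x)$, and let $\xi$ be a pair consisting of a feature and a vector.
\begin{enumerate}
\item If $g\in G(x,x')$, then $|V(x)\cap C\xi|=|V(x')\cap gC\xi|$.
\item The atoms represented in $V(x)\cap C\xi$ form a balanced set. Consequently, the atoms of any one type on any horizontal circle centered on the axis form a balanced set.
\end{enumerate}
\end{Lemma}
\begin{proof}
Encode $w$ as a horizontal vector, and $w^2$ as the matrix $2ww^{\mathsf T}-|w|^2\Pi$, where $\Pi$ is the horizontal projection. A horizontal vector or a traceless symmetric horizontal matrix that is fixed by $C$ is zero.

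If $K(x)\xi=C\xi$, apply the Message Lemma to the messages $1$, $w$ and $w^2$, restricted to the orbit of $(h(x),\xi)$. This gives both claims.

Otherwise $K(x)\xi$ consists of two $C$-orbits, exchanged by the half-turns. We can then assign a vertical unit vector $e$ equivariantly to its elements, with opposite signs on the two $C$-orbits. In addition to the three messages above, use $e$, the vector $e\times w$, and the matrix $w^2$ rotated by $45^\circ$ about $e$. The first three messages give the sums of the quantities $\sum1$, $\sum w$, $\sum w^2$ over the two $C$-orbits. The last three give their differences, up to non-zero constant factors. Both claims follow for each $C$-orbit separately.
\end{proof}

\begin{Lemma}[The Polygon Lemma]\label{polygon}
A non-empty balanced subset of a circle of positive radius has at least three points. If it has at most five, it is a regular polygon.
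\end{Lemma}
\begin{proof}
Scale the radius to one, and let $e_1,\dots,e_N$ be the elementary symmetric functions of the $N$ points. Newton's identities give $e_1=e_2=0$, whereas $e_N\neq0$. So $N\ge3$. Since $e_{N-k}=e_N\overline{e_k}$, for $N\le5$ all of $e_1,\dots,e_{N-1}$ vanish. The points are then the roots of a polynomial $w^N-c$.
\end{proof}

\section{Order two identifies crystals with an anisotropic shell}\label{sec:two}

We now prove Theorem~\ref{aniso}. By Proposition~\ref{finite}, we may assume that every atom is axial or isotropic. If $x$ is isotropic, the Message Lemma shows that the tensors $\sum(y-x)^{\otimes k}$, summed over a shell of $x$, are rotation invariant for $k\le L$. That shell is then an $L$-design. Since $X$ is not $L$-isotropic, some type is axial.

We first determine the possible directions, and then reconstruct the crystal in each of the two resulting cases. For an axial type $\tau$, let $\mathcal D_\tau$ be the finite set of directions of the atoms of type $\tau$ in $X$.

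\begin{Lemma}[The Direction Lemma]\label{direction}
For every direction $a$ of an axial atom of $X$, the lattice $\Lambda\cap a^\perp$ has rank two. Moreover, one of the following holds.
\begin{enumerate}
\item All atoms of $X$ are axial and have the same direction.
\item There is a cube centered at the origin such that each $\mathcal D_\tau$ is either the set of its three face axes or the set of its four diagonals.
\end{enumerate}
The same statements hold for $Y$, with the same alternative and the same numbers $|\mathcal D_\tau|$.
\end{Lemma}
\begin{proof}
\emph{Horizontal periods.}
Let $x$ have direction $a$, and suppose that $\Lambda\cap a^\perp$ has rank at most one. Choose a horizontal unit vector $e$ orthogonal to it. The horizontal vectors in $X-X$ form finitely many cosets of $\Lambda\cap a^\perp$. So there is a constant $c$ such that $|\langle y-y',e\rangle|\le c$ whenever $y$ and $y'$ have the same height. Take an atom $y$ with $\langle y-x,e\rangle>c$. Every atom at its height has $\langle w,e\rangle>0$, which contradicts the Ring Lemma. This proves the first claim. Equivalently, every direction is spanned by a vector of the dual lattice $\Lambda^*$.

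\emph{Directions are balanced.}
An atom of type $\tau$ can compute the density of the atoms of type $\tau$ that share its direction. So all directions in $\mathcal D_\tau$ occur with the same density. Comparing densities shows that $|\mathcal D_\tau|$ is the same in $X$ and $Y$. It also shows that the number of lines of $\mathcal D_\tau$ at a given angle from a line $b\in\mathcal D_\tau$ does not depend on $b$.

Let $U_\tau$ be the set of unit vectors on the lines of $\mathcal D_\tau$, and let $P_b$ be the orthogonal projection onto a line $b$. Take an axial atom $x$ of any type and an angle $\theta\in(0,90^\circ]$. Average $P_{a(y)}$ over the atoms $y$ of type $\tau$ whose direction makes the angle $\theta$ with $a(x)$. Since the densities are equal, the sum of $P_b$ over the corresponding lines $b$ is invariant under rotations about $a(x)$. If $b$ is spanned by $(w,\cos\theta)$, the components of $P_b$ of frequencies one and two are proportional to $w\cos\theta$ and $w^2$. Hence
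\begin{equation}\label{dirbal}
\text{every circle about $a(x)$ meets $U_\tau$ in a balanced set.}
\end{equation}
On the equator, the condition $\sum w=0$ holds because $U_\tau=-U_\tau$.

Suppose that $\mathcal D_\tau=\{a\}$ for some $\tau$. Averaging $P_{a(y)}$ over all atoms of type $\tau$ shows that every $K(x)$ fixes $P_a$. This gives the first alternative. From now on, let $|\mathcal D_\tau|\ge2$ for every axial type $\tau$.

\emph{Closest directions.}
Let $\alpha\le90^\circ$ be the least angle between two vectors of $U_\tau$. Join two vectors if they make the angle $\alpha$. Every vector $u$ has the same number $n$ of neighbors. Two neighbors of $u$ differ in azimuth by more than $60^\circ$, so $n\le5$. By \eqref{dirbal} and the Polygon Lemma, they form a regular $n$-gon with $n\ge3$.

Thus any one neighbor of a vector determines all its other neighbors. By induction along edges, the rotation by $2\pi/n$ about $u$ preserves the connected component $U$ of $u$. These rotations, for $u\in U$, generate a finite group with two distinct axes of order at least three. It is tetrahedral, octahedral or icosahedral.

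Suppose that it is icosahedral. Choose a rotation $\rho$ by $72^\circ$ in it whose axis is neither parallel nor perpendicular to $u$. It permutes five lines on a circular cone, no three of them coplanar, and all spanned by vectors of $\Lambda^*$. A linear map of $\R^3$ is determined up to a scalar by the images of four such lines. So in a basis of $\Lambda^*$, the map $\rho$ is a real multiple of a rational matrix. But $(\operatorname{tr}\rho)^3/\det\rho=2+\sqrt5$ is irrational, a contradiction.

Therefore either $n=4$ and $U$ is the vertex set of a regular octahedron, or $n=3$ and $U$ is contained in the vertex set of a cube. In the latter case $\alpha\le90^\circ$ forces $\alpha=\arccos\frac13$, and $U$ is the whole vertex set. In both cases every unit vector is within the angle $\arccos(1/\sqrt3)<\alpha$ of $U$. So $U_\tau=U$.

Finally, let $u'\in U_{\tau'}$ for another axial type $\tau'$. By \eqref{dirbal} and the Polygon Lemma, either $u'\in U_\tau$ or $u'$ has at least three nearest vectors in $U_\tau$. In the second case it is a vertex of the dual polyhedron. Hence one cube serves for all types.
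\end{proof}

\subsection{Reconstruction when all axes are parallel}

Suppose that the first alternative holds, and regard the common direction as vertical. A \emph{section} of a crystal is a non-empty set consisting of all its atoms of one type at one height. Sections of $X$ are periodic under $\Lambda\cap a^\perp$.

\medskip
\noindent\textbf{\emph{Sections are regular tilings.}}
All atoms of a section have the same type. So they have the same distance to their nearest neighbors in the section, which we take as the unit, and the same number $n$ of such neighbors. These neighbors are balanced and at least $60^\circ$ apart. They therefore form a regular $n$-gon with $3\le n\le6$. If $n=5$, two adjacent atoms would have neighbors at distance $1-2\cos72^\circ\in(0,1)$ from each other, which is impossible.

Thus a component of the nearest-neighbor graph is the vertex set of the hexagonal, square or triangular tiling. Every point of the plane is within distance one of this component, so the component is the whole section.

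\medskip
\noindent\textbf{\emph{The crystal has two or three classes of columns.}}
Take an atom and a section, and consider the atoms of the section that are nearest to the axis of that atom. The Ring Lemma and the Polygon Lemma show that the axis passes through a vertex of the tiling or through the center of a tile.

A planar lattice cannot be a sublattice of both a square lattice and a triangular lattice, since $\mathbb Q(i)\cap\mathbb Q(\sqrt{-3})=\mathbb Q$. So either all sections are square or none is. Put $\omega=i$ in the first case and $\omega=e^{2\pi i/3}$ in the second. The rotation by $\omega$ about the axis of any atom preserves every section, and hence preserves the crystal.

Let $M\subset\C$ be the lattice of all horizontal translations preserving $X$. It is invariant under $\omega$, so it is square or triangular. Composing the rotation about $p$ with the inverse of the rotation about $q$ gives the translation by $(1-\omega)(p-q)$. If we put the origin at an atom, all atoms therefore project into the lattice
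\[
M'=(1-\omega)^{-1}M,
\]
which contains $M$ with index two or three, respectively.

The \emph{content} of the vertical column over $p\in M'$ is the set of pairs (height, species) of its atoms, and may be empty. It depends only on $p$ modulo $M$. The contents are not all equal, since otherwise $M'\subseteq M$. So the columns with a given non-empty content form one of the following:
\begin{itemize}
\item one coset of a square lattice $M$, in which each column has four nearest neighbors;
\item one coset of a triangular lattice $M$, with six nearest neighbors;
\item two cosets of a triangular lattice $M$, forming a honeycomb, with three nearest neighbors.
\end{itemize}
The same description applies to $Y$.

\medskip
\noindent\textbf{\emph{Matching the columns.}}
Move $X$ rigidly so that atoms $x\in X$ and $x'\in Y$ have the same position and the same feature. We use part (1) of the Ring Lemma with $g=1$. All features are fixed by rotations about the vertical. So the lemma says that two atoms with equal features see equally many atoms of any given feature, relative height and horizontal distance.

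Taking the horizontal distance to be zero, we see that the height and feature of an atom determine the content of its column, by the same rule in both crystals. Applying the statement to $x$ and $x'$ shows that the same pairs (height, feature) occur in $X$ and $Y$. So the same non-empty contents occur.

Fix such a content, and choose atoms $y\in X$ and $y'\in Y$ in columns with this content, with equal heights and features. Applying the statement to $y$ and $y'$ shows that they see equally many columns with this content at every distance. By the list above, the number and distance of the nearest ones determine the shape and size of $M$, and the number of cosets carrying the content.

After a rotation about the vertical, the two crystals have the same $M$, and their contents differ by a permutation of $M'/M$. Every permutation of a group of order two or three has the form $p\mapsto\pm p+c$. Such a map is induced by a horizontal translation, possibly composed with a half-turn about the vertical. So $X$ and $Y$ are congruent.

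\subsection{Reconstruction when the axes come from a cube}

Suppose that the second alternative holds. Rotate $Y$ so that both crystals have the same cube, and let $O$ be its rotation group. We call an axial type \emph{fourfold} if its directions are the face axes, and \emph{threefold} if they are the diagonals. For an axial atom $y$, let $\rho_y$ be a rotation about its axis by $90^\circ$ or $120^\circ$, respectively. The linear part of $\rho_y$ lies in $K(y)\cap O$.

No atom stores the cube in its features. Nevertheless, an axial atom can recover it from the directions of the other atoms, as the next lemma shows.

\begin{Lemma}[The Cube Lemma]\label{cube}
Let $x,x'$ be axial and let $g\in G(x,x')\cap O$. Then the map $f(y)=x'+g(y-x)$ sends the axial atoms of the crystal containing $x$ bijectively to those of the crystal containing $x'$. On these atoms, $h(f(y))=g\,h(y)$.
\end{Lemma}
\begin{proof}
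We start with an observation. Let $a\ne b$ be two of the seven axes of the cube. Suppose that a rotation $k$ preserves $a$ and maps $b$ to an axis of the same kind as $b$. Then $k\in O$.

Indeed, $O$ contains a half-turn reversing $a$, so we may assume that $k$ is a rotation about $a$. If $a$ is a face axis, the azimuths of the other axes of one kind differ by multiples of $90^\circ$. If $a$ is a diagonal, the other axes of one kind are not horizontal, and the azimuths of their upper halves differ by multiples of $120^\circ$. In both cases $k\in O$.

Now take a pair $\xi\in gV(x)\cup V(x')$ whose feature is axial with direction different from $a(x')$. The observation gives properties (1) and (2) of the Reading Lemma for $F=K(x')\cap O$. Property (3) holds because $F$ is a subgroup of a group $D_3$ or $D_4$. This proves the lemma for the atoms whose direction differs from $a(x)$.

In particular, taking $x=x'=y$ shows that $\rho_y$ permutes the axial atoms of its crystal whose direction differs from $a(y)$, and rotates their features accordingly.

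It remains to treat the atoms with direction $a=a(x)$. Choose $y$ in the same crystal and of the same type as $x$, with $a(y)\ne a$. The rotation $\rho_y$ takes $a$ to a direction $b$ different from both $a$ and $a(y)$. The map $\rho'=f\rho_yf^{-1}$ is the corresponding rotation about the axis of $f(y)$. By what we have already proved, the three factors of $f=(\rho')^{-1}f\rho_y$ give bijections between the atoms with directions $a$, $b$, $gb$ and $ga$, in this order. Each of them rotates the features as required.
\end{proof}

\noindent\textbf{\emph{Matching the axial atoms.}}
Take axial atoms $x\in X$ and $x'\in Y$ of the same type, a rotation $g\in G(x,x')$, and a unit vector $u\in a(x)$. The vectors $u$ and $gu$ lie on cube axes of the same kind, so $ou=gu$ for some $o\in O$. Then $g^{-1}o\in K(x)$, and so $o\in G(x,x')\cap O$. By the Cube Lemma, we may move $X$ so that the two crystals have the same axial atoms with the same features. It remains to match the isotropic atoms.

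\medskip
\noindent\textbf{\emph{Sections.}}
Fix an axial type $\tau$ and regard one direction $a\in\mathcal D_\tau$ as vertical. A \emph{section} now means a non-empty set consisting of all atoms of type $\tau$ and direction $a$ at one height.

Let $T$ be the lattice of translations preserving the axial atoms and their features. By the Cube Lemma, every $\rho_y$ preserves the axial atoms and rotates their features, so its linear part preserves $T$. Put $M=T\cap a^\perp$. Let $\omega=i$ if $\tau$ is fourfold and $\omega=e^{2\pi i/3}$ if it is threefold. As before, $M$ is square or triangular, and with a suitable origin all sections project into $M'=(1-\omega)^{-1}M$.

The features of the atoms in a section take at most two values. Two axial atoms with the same feature differ by a vector of $T$, by the Cube Lemma with $g=1$. So a section projects onto one or two cosets of $M$ in $M'$. It is the vertex set of a square tiling if $\tau$ is fourfold, and of a triangular or hexagonal tiling if $\tau$ is threefold.

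The lattice $T$ contains a non-zero vertical vector, obtained by summing the rotated copies of a non-horizontal vector. So every section repeats at infinitely many heights.

\begin{Lemma}\label{admissible}
The vertical line through an isotropic atom meets the plane of every section at a vertex, an edge midpoint or a tile center of its tiling.
\end{Lemma}
\begin{proof}
Let $z$ be the atom. Since sections repeat, we may assume that the section is not at the height of $z$.

For an atom $y$ of type $\tau$, take a unit vector $u\in a(y)$ and write $y-z=w+tu$ with $w\perp u$. Fix the values of $|w|$ and $|t|>0$, and consider the messages
\[
\operatorname{sign}(t)\,w\otimes u\qquad\text{and}\qquad(u\times w)\otimes u .
\]
They are equivariant, traceless, and independent of the sign of $u$. Their sums are rotation invariant and therefore vanish.

Choose a unit vector $u_b$ on each $b\in\mathcal D_\tau$. Let $S_b^\pm$ be the sum of the vectors $w$ over the selected atoms with direction $b$ and with $\pm t>0$. We have shown that
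\[
\sum_b(S_b^+-S_b^-)\otimes u_b=0,\qquad\sum_b\big(u_b\times(S_b^++S_b^-)\big)\otimes u_b=0 .
\]
A relation $\sum_b v_b\otimes u_b=0$ with $v_b\perp u_b$ forces all $v_b$ to vanish. For the three face axes this is linear independence. For the four diagonals, choose the signs so that $\sum u_b=0$. This is their only linear relation, so the $v_b$ are all equal. Their common value is orthogonal to every $u_b$ and is therefore zero.

Thus $S_a^+=S_a^-=0$. Let $p$ be the point where the vertical line meets the plane of the section. The vertices nearest to $p$ have centroid $p$. According to whether there is one of them, two, or more, $p$ is a vertex, an edge midpoint or a tile center.
\end{proof}

\noindent\textbf{\emph{Matching the isotropic atoms.}}
Let $z$ be an isotropic atom of $X$. We show that $Y$ has an atom of the same type at the same position. If $z$ lies on the axis of an axial atom $x$, this follows from part (1) of the Ring Lemma, applied with $g=1$ to the two copies of $x$.

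Suppose that $\tau$ is fourfold. Fix a section, and let $x$ be an atom of it nearest to the vertical line through $z$. We may assume that $z$ is not on the axis of $x$. By Lemma~\ref{admissible}, the horizontal circle through $z$ about this axis contains only four positions at which either crystal can have an isotropic atom. They lie over the four edge midpoints next to $x$, or over the four tile centers next to $x$. In $X$, the atoms with the type of $z$ form a non-empty balanced subset of these four positions, so they occupy all four. By part (1) of the Ring Lemma, $Y$ also has four atoms of this type on the circle. One of them is at $z$.

Suppose that $\tau$ is threefold. The horizontal component of every $v\in T$ lies in $M'$, since subtracting the rotated copy of $v$ gives an element of $M$. If all these components were in $M$, then $T$ would be the direct sum of $M$ and a vertical lattice. Its finite rotation group would then have a sixfold axis and also other threefold axes, which is impossible. So the translations in $T$ permute the three cosets of $M$ in $M'$ cyclically.

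The vertices and tile centers of a section project into $M'$. Its edge midpoints project into $c+\frac12M$, where $c+M$ is the occupied coset if the section is triangular, and the unoccupied coset if it is hexagonal. Translating the section by $T$ realizes all three cosets $c+M$. The three sets $c+\frac12M$ are disjoint, because $M'/M$ has odd order. By Lemma~\ref{admissible}, $z$ therefore projects into $M'$. Every point of $M'$ is the projection of an atom in some section. So $z$ lies on the axis of an axial atom, a case we have already treated.

Exchanging $X$ and $Y$ shows that the two crystals coincide. This proves Theorem~\ref{aniso}.\qed

\section{No crystal is isotropic to order four}\label{sec:four}

For a polynomial $f$, write $\langle f\rangle=\frac12\int_{-1}^1f(t)\,dt$. If $S$ is a $4$-design on the unit sphere, $u$ is a unit vector and $\deg f\le4$, then
\begin{equation}\label{design}
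\sum_{v\in S}f(\langle u,v\rangle)=|S|\,\langle f\rangle .
\end{equation}
We also use the theorem of Sch\"utte and van der Waerden \cite{sw}: a set of unit vectors in $\R^3$ with pairwise angles of at least $60^\circ$ has at most twelve elements.

\begin{proof}[Proof of Theorem~\ref{nofour}]
Suppose that $X$ is $4$-isotropic. Scale it so that the least distance between atoms is one. For an atom $x$, let $S_x$ be the set of vectors from $x$ to the atoms at distance one. If it is non-empty, it is a disjoint union of $4$-designs and hence a $4$-design.

\emph{Step 1: a gap in the distances.}
Suppose that $S_x\neq\varnothing$, and let $x+du$ be an atom, with $|u|=1$ and $d>1$. For every $v\in S_x$ we have $|du-v|\ge1$, that is, $\langle u,v\rangle\le d/2$. The polynomial $q(t)=(1+t)(t+\frac3{10})^2$ is non-negative on $[-1,1]$, and
\[
\langle q\rangle=\frac{187}{300},\qquad\langle tq\rangle=\frac{129}{300}.
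\]
By \eqref{design}, $d/2\ge129/187$. This gives $d^2>19/10$.

Now fix an atom $y$ with $S=S_y$ non-empty, and put $N=|S|\le12$. Apply the gap to the neighbors of $y$. For distinct $v,v'\in S$ we have $|v-v'|^2=2-2\langle v,v'\rangle$, so
\begin{equation}\label{gap}
\langle v,v'\rangle=\tfrac12\qquad\text{or}\qquad\langle v,v'\rangle<\tfrac1{20}.
\end{equation}

\emph{Step 2: counting contacts.}
Join two vectors of $S$ if their inner product is $\frac12$. Let $n$ be the degree of a vector $u\in S$. Consider
\[
f_1(t)=\left(t-\tfrac1{20}\right)(1-t)\left(t+\tfrac34\right)^2,\qquad f_2(t)=t^2\left(t+\tfrac34\right)^2 .
\]
We have $f_1\le0$ on $[-1,\frac1{20}]$ and $f_2\ge0$ everywhere. Moreover,
\begin{align*}
\langle f_1\rangle&=\tfrac{89}{960},& f_1(\tfrac12)&=\tfrac{45}{128},& f_1(1)&=0,\\
\langle f_2\rangle&=\tfrac{31}{80},& f_2(\tfrac12)&=\tfrac{25}{64},& f_2(1)&=\tfrac{49}{16}.
\end{align*}
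By \eqref{design} and \eqref{gap},
\[
\frac{178N}{675}\ \le\ n\ \le\ \frac{124N-980}{125}.
\]
These bounds are inconsistent for $N\le10$. For $N=11$ they force every degree to be three, which is impossible with an odd number of vertices. So $N=12$, and the bounds force every degree to be four.

\emph{Step 3: a triangle.}
The graph joins the closest pairs of a set on the sphere, so it is planar. It has $24>2\cdot12-4$ edges and therefore contains a triangle. Let $u$ be the normalized sum of the three vectors of this triangle. Each of them has inner product $\sigma=\sqrt{2/3}$ with $u$. The polynomial
\[
p(t)=1+3\sigma t+\tfrac54(3t^2-1)
\]
satisfies $p(\sigma)=\langle p^2\rangle=\frac{17}4$. Applying \eqref{design} to $p^2$ gives $3(\frac{17}4)^2\le12\cdot\frac{17}4$, which is false.
\end{proof}

This completes the proof of the Main Theorem.

Theorem~\ref{nofour} fails for $L=2$ and $L=3$, as the cubic lattices show. More generally, call a crystal \emph{tetrahedral} if each atom is fixed by a group of symmetries of the crystal that is the rotation group of a regular tetrahedron. Every tetrahedral crystal is $2$-isotropic. However, these crystals are easy to tell apart from each other.

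\begin{Proposition}\label{tetra}
If two non-congruent crystals have the same output under every network of order two, then both are $2$-isotropic and at least one is not tetrahedral.
\end{Proposition}
\begin{proof}
Both are $2$-isotropic by Theorem~\ref{aniso}. By the Message Lemma, they contain atoms of the same species whose shells have the same radii, species and sizes. It suffices to show that these data determine a tetrahedral crystal.

The translations of a tetrahedral crystal and the tetrahedral groups of its atoms generate a space group with tetrahedral point group. We use the list of sites with full tetrahedral symmetry in the groups $P23$, $I23$ and $F23$ \cite{ita}. It shows that, in suitably scaled coordinates, the crystal lies in the lattice $B$ of integer vectors whose coordinates have equal parity, and is invariant under the lattice $B_0$ generated by $(2,2,0)$, $(2,0,2)$ and $(0,2,2)$.

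The group $B/B_0$ is cyclic of order four, generated by $(1,1,1)$. Squared lengths are congruent modulo eight to $0$ in class $0$, to $4$ in class $2$, and to $3$ in classes $1$ and $3$. An atom at the origin has four or eight nearest neighbors at distance $\sqrt3$, or six at distance $2$, or twelve at distance $\sqrt8$. Its shells therefore determine the scale. They then determine the species, or vacancy, of each class, up to exchanging classes $1$ and $3$. A quarter-turn about a coordinate axis performs this exchange.
\end{proof}

\section{Order one is not complete on crystals}\label{sec:neg}

A \defin{vector network} is a network of order one whose message functions and readout also respect reflections, with the usual action of $\mathrm O(3)$ on scalars and vectors. This excludes cross products. PaiNN \cite{painn} has this form. So does EGNN \cite{egnn}, with the displacement of each atom stored as a vector feature.

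For $0<|s|<\frac12$, let $X_s$ be the crystal with one species consisting of the points
\[
\big((-1)^{l+m}s+2k,\ 2l,\ 2m+1\big),\qquad k,l,m\in\Z,
\]
and their images under cyclic permutations of the coordinates. It has twelve atoms modulo the lattice generated by $4\Z^3$ and $(2,2,2)$. This is the family of metal positions in bixbyite studied in \cite{ps}.

\begin{Theorem}\label{bix}
For $0<s<\frac12$, the crystals $X_s$ and $X_{-s}$ are not isometric, and every vector network has the same output on them. Some network of order two distinguishes them.
\end{Theorem}
\begin{proof}
Let $W$ be the group generated by the reflections in the six faces of $[0,1]^3$. Consider
\[
p_1=(s,0,1),\qquad p_2=(1,s,0),\qquad p_3=(0,1,s).
\]
Each $p_i$ lies on two faces, and each face contains exactly one $p_i$. Write $\Z_2^2=\{0,e_1,e_2,e_3\}$. The group $W$ is a direct product of three infinite dihedral groups. So there is a homomorphism $\varphi\colon W\to\Z_2^2$ that sends the two reflections fixing $p_i$ to $e_i$. These two reflections generate the stabilizer of $p_i$. The orbit $Wp_i$ therefore splits into two halves,
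\[
A_i=\{gp_i:\varphi(g)\in\{0,e_i\}\},\qquad B_i=\{gp_i:\varphi(g)\notin\{0,e_i\}\}.
\]
An element $g\in W$ preserves these halves if $\varphi(g)\in\{0,e_i\}$, and exchanges them otherwise.

The translation by two along the $j$th coordinate is sent to $e_j$, and the reflection in the plane $x_1=0$ is sent to $e_3$. This identifies $A_1$ with the set displayed before the theorem. By cyclic symmetry,
\[
X_s=A_1\cup A_2\cup A_3,\qquad X_{-s}=B_1\cup B_2\cup B_3 .
\]

\emph{The outputs agree.}
Let $Z=X_s\cup X_{-s}$, and write $\bar g$ for the linear part of $g$. We claim that, after every layer, the features computed on $X_s$ and on $X_{-s}$ are the restrictions of one function $h$ on $Z$ satisfying $h(gx)=\bar g\,h(x)$ for all $g\in W$. This holds initially.

Suppose that it holds before a layer $\Phi$. For $x\in Z$ and any of the six halves $H$, put
\[
m(x,H)=\sum_{y\in H}\Phi(h(x),h(y),y-x).
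\]
Then $m(gx,gH)=\bar g\,m(x,H)$. The product of the two reflections fixing $p_i$ is a half-turn in $\ker\varphi$, so it preserves $H$. Hence every vector component of $m(p_i,H)$ is parallel to the axis of this half-turn. It follows that $m(p_i,H)$ is fixed by each of the two reflections.

For $j\ne i$, these reflections exchange $A_j$ and $B_j$. So $m(p_i,A_j)=m(p_i,B_j)$, and by equivariance $m(x,A_j)=m(x,B_j)$ for every $x\in Wp_i$. If $H_x$ is the half containing $x$, the new feature of $x$ in its own crystal is therefore
\[
m(x,H_x)+\frac12\sum_{j\ne i}\big(m(x,A_j)+m(x,B_j)\big).
\]
This expression is $W$-equivariant, which proves the claim.

An invariant readout is thus constant on each orbit $Wp_i$. Each orbit contains one third of the atoms of either crystal, so the outputs agree.

\emph{The crystals are not isometric.}
Two points of the same half are at distance at least two. For a point of $Wp_1$ and a point of $Wp_2$, the absolute differences of the three coordinates are at least $1-s$, $s$ and $1$. All three bounds are attained exactly when the points lie on a common unit cube of the integer grid. The same holds cyclically. So in both crystals the least distance is
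\[
\delta=\sqrt{(1-s)^2+s^2+1}.
\]

The crystal $X_s$ contains the equilateral triangle $p_1p_2p_3$ of side $\delta$. Suppose that $X_{-s}$ contained such a triangle. Its vertices would lie in three different orbits, and any two of them would lie on a common unit cube. By the Helly property of intervals, applied in each coordinate, all three would lie on one cube $g[0,1]^3$ with $g\in W$. They would then be $gp_1$, $gp_2$ and $gp_3$. This requires $\varphi(g)\notin\{0,e_i\}$ for all three $i$, which is impossible.

\emph{Order two.}
The atom $p_1$ has four nearest neighbors in $X_s$, two in $A_2$ and two in $A_3$. The first coordinates of the vectors to them add up to $2(1-s)-2s\ne0$. So $X_s$ is not $2$-isotropic, and Theorem~\ref{aniso} applies.
\end{proof}

The proof does not use the cutoff, so it also covers absolutely convergent sums over the whole crystal. Allowing cross products does not make order one complete for congruence.

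\begin{Proposition}\label{quartz}
There is a crystal $Q$ that is not $2$-isotropic and not congruent to its mirror image, such that every network of order one has the same output on $Q$ and on its mirror image.
\end{Proposition}
\begin{proof}
Let $\omega=e^{2\pi i/3}$ and $M=\Z[\omega]$. Take one species and put
\[
Q=\bigcup_{j\in\Z}\left(\tfrac12\omega^j+M\right)\times\{2j\}\ \subset\ \C\times\R .
\]
This is the arrangement of the silicon atoms of $\beta$-quartz, stretched vertically. Its nearest shells are planar hexagons, so it is not $2$-isotropic.

The translations by $M$ and the screw motion $(w,t)\mapsto(\omega w,t+2)$ act transitively on $Q$. The atom $(\frac12,0)$ is fixed by the symmetries $(w,t)\mapsto(1-w,t)$ and $(w,t)\mapsto(\bar w,-t)$. These are half-turns about perpendicular axes, so they fix no non-zero vector in common. Hence all vector features vanish at all atoms after every layer, and the same holds for the mirror image. Each scalar message then depends only on scalar features and on $|y-x|$. By induction, corresponding atoms of the two crystals have equal features.

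Suppose that $Q$ had an orientation-reversing symmetry. It would permute the horizontal layers, which are the components of the nearest-neighbor graph. Composing it with the symmetries above, we may assume that it preserves every height. It then acts on $\C$ by an orientation-reversing isometry that preserves each coset $\frac12\omega^j+M$. Taking differences of cosets shows that its linear part acts trivially on $M/2M$, the field with four elements. But this linear part has the form $w\mapsto\zeta\bar w$ with $\zeta^6=1$, and it cannot fix both $1$ and $\omega$ modulo $2M$. So no such symmetry exists.
\end{proof}

\section{Conclusion and open problems}

Let $L^*$ be the least order at which equivariant message passing is complete on all periodic crystals in $\R^3$. We have shown that
\[
2\le L^*\le4,
\]
and that the corresponding value is exactly two for crystals that are not $2$-isotropic. So the completeness of vector features on finite clouds does not extend to periodic structures, but a small fixed order restores it.

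We conjecture that $L^*=2$. By Proposition~\ref{tetra}, this would follow from a purely geometric statement: a crystal all of whose shells are $2$-designs is tetrahedral. We know no counterexample. A proof would probably have to use the dimension, since spheres of higher dimension carry configurations whose moments vanish without any symmetry to explain it \cite{ceks}. We also do not know whether networks of order one with cross products can confuse two crystals that are not even isometric.

Our proof gives no uniform bound on depth or cutoff, and it does not say by how much the outputs on two crystals differ. For applications, the main remaining question is whether order four, or order two, stays complete with a cutoff of a few interatomic spacings.

\begin{thebibliography}{99}
\small

\bibitem{ak} O.~Anosova and V.~Kurlin. An isometry classification of periodic point sets. In \emph{Discrete Geometry and Mathematical Morphology}, 2021.

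\bibitem{ita} M.~I. Aroyo, editor. \emph{International Tables for Crystallography, Volume A: Space-Group Symmetry}. Sixth edition, Wiley, 2016.

\bibitem{nequip} S.~Batzner et al. E(3)-equivariant graph neural networks for data-efficient and accurate interatomic potentials. \emph{Nature Communications}, 13:2453, 2022.

\bibitem{cfi} J.-Y. Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12:389--410, 1992.

\bibitem{cen} J.~Cen, A.~Li, N.~Lin, Y.~Ren, Z.~Wang and W.~Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? In \emph{NeurIPS}, 2024.

\bibitem{ceks} H.~Cohn, N.~D. Elkies, A.~Kumar and A.~Sch\"urmann. Point configurations that are asymmetric yet balanced. \emph{Proceedings of the American Mathematical Society}, 138:2863--2872, 2010.

\bibitem{dgs} P.~Delsarte, J.-M. Goethals and J.~J. Seidel. Spherical codes and designs. \emph{Geometriae Dedicata}, 6:363--388, 1977.

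\bibitem{dadm} N.~Dym, T.~Amir, G.~C. Dang and C.~Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

\bibitem{dm} N.~Dym and H.~Maron. On the universality of rotation equivariant point cloud networks. In \emph{ICLR}, 2021.

\bibitem{joshi} C.~K. Joshi, C.~Bodnar, S.~V. Mathis, T.~Cohen and P.~Li\`o. On the expressive power of geometric graph neural networks. In \emph{ICML}, 2023.

\bibitem{leech} J.~Leech. Equilibrium of sets of particles on a sphere. \emph{The Mathematical Gazette}, 41:81--90, 1957.

\bibitem{nigam} J.~Nigam, S.~N. Pozdnyakov, K.~K. Huguenin-Dumittan and M.~Ceriotti. Completeness of atomic structure representations. arXiv:2302.14770, 2023.

\bibitem{ps} L.~Pauling and M.~D. Shappell. The crystal structure of bixbyite and the C-modification of the sesquioxides. \emph{Zeitschrift f\"ur Kristallographie}, 75:128--142, 1930.

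\bibitem{pc} S.~N. Pozdnyakov and M.~Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. \emph{Machine Learning: Science and Technology}, 3:045020, 2022.

\bibitem{egnn} V.~G. Satorras, E.~Hoogeboom and M.~Welling. E(n) equivariant graph neural networks. In \emph{ICML}, 2021.

\bibitem{painn} K.~T. Sch\"utt, O.~T. Unke and M.~Gastegger. Equivariant message passing for the prediction of tensorial properties and molecular spectra. In \emph{ICML}, 2021.

\bibitem{sw} K.~Sch\"utte and B.~L. van der Waerden. Das Problem der dreizehn Kugeln. \emph{Mathematische Annalen}, 125:325--334, 1953.

\bibitem{smidt} T.~E. Smidt, M.~Geiger and B.~K. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. \emph{Physical Review Research}, 3:L012002, 2021.

\bibitem{sd} Y.~Sverdlov and N.~Dym. On the expressive power of sparse geometric MPNNs. In \emph{ICLR}, 2025.

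\bibitem{tfn} N.~Thomas et al. Tensor field networks: Rotation- and translation-equivariant neural networks for 3D point clouds. arXiv:1802.08219, 2018.

\bibitem{wk} D.~Widdowson and V.~Kurlin. Resolving the data ambiguity for periodic crystals. In \emph{NeurIPS}, 2022.

\bibitem{cgcnn} T.~Xie and J.~C. Grossman. Crystal graph convolutional neural networks for an accurate and interpretable prediction of material properties. \emph{Physical Review Letters}, 120:145301, 2018.

\bibitem{comformer} K.~Yan, C.~Fu, X.~Qian, X.~Qian and S.~Ji. Complete and efficient graph transformers for crystal material property prediction. In \emph{ICLR}, 2024.

\end{thebibliography}
\end{document}
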